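# Version Age Optimality of Fully Connected Gossip Under Equal Rate Budgets: Exact for Reciprocal Networks, Within $O(1/n)$ in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a source and $n$ users that exchange updates as Poisson processes with fixed rates. The source has total rate $\lambda_s$, and each node has total rate at most $\lambda$. We ask which network has the smallest version age. First, we consider *reciprocal* networks, in which every link has the same rate in both directions and the source splits its rate equally. For every $n$ and all rates, we show that the fully connected network stochastically minimizes the version age of every node in this class, and that it is the unique minimizer of the average. This follows from a coupling under which every waiting time in the spread of an update is shortest in the fully connected network. The comparison extends to hierarchies of reciprocal clusters. Next, we allow arbitrary directed links and arbitrary source allocations. For fixed rates, we show that no such network improves on the average version age of the fully connected network by more than $O(1/n)$. Adding $o(n)$ dedicated cluster heads with the same budget gains at most $o(1)$. Finally, we show by example that neither exact statement extends to all networks.

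## I. Introduction

Age of information [1] measures how stale a receiver's knowledge of a source is. *Version age* [2], [3] measures staleness by the number of source changes that the receiver has missed. In the gossip model of [2], a source and $n$ nodes forward their stored versions at the points of independent Poisson processes. The average version age is of order $n$ without gossip and of order $\log n$ in the fully connected network.

Buyukates, Bastopcu and Ulukus [4] treat the architecture as a design variable. They show that clusters, gossip among cluster heads, and hierarchy reduce the age scaling of disconnected or ring networks. None of their designs improves on $\log n$. They conclude that this is the limit, on the grounds that connectivity cannot be increased beyond full connectivity. Later works study grids [5], random and bipartite graphs [6], graphs of bounded degree [7], and rings with non-Poisson updates [8]. The survey [9] lists the relation between connectivity and freshness as an open problem.

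The fully connected network is the benchmark in this literature. To our knowledge, however, the available lower bounds match it only in order. Its optimality does not follow from having the most links, because a node that gains a neighbor must take rate away from its other neighbors. An edge-monotonicity statement that would imply optimality among equally split undirected networks appears in [6, Appendix A, Lemma 5]. That statement fails on three nodes, as we show in Section VI. Cut-by-cut comparison also fails. At unit rate per node, a connected four-node set in $K_{3,3}$ can have outgoing rate $2$, whereas every four-node set in $K_6$ has outgoing rate $8/5$.

In this work, we prove the missing converse. Our main result, Theorem 1, concerns reciprocal networks: link rates are symmetric and the source splits its rate equally. We show that the entire vector of waiting times in the spread of an update is stochastically smallest in the fully connected network. Hence no node, however favorably placed, can do better under any nondecreasing age penalty. The proof also gives an extremal property of the complete graph for the susceptible–infected epidemic with symmetric rates and a common rate budget (Lemma 4). Theorem 2 applies the comparison to hierarchies of reciprocal clusters.

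Next, we remove all structural assumptions and keep only the budgets. For fixed rates, Theorem 3 shows that the smallest average version age over all networks of $n$ users, without dedicated cluster heads, is

$$
\frac{\lambda_e}{\lambda}\left(\log n-\psi\Big(\frac{\lambda_s}{\lambda}\Big)-\frac{\log n}{n}+O\Big(\frac1n\Big)\right). \tag{1}
$$

Here $\lambda_e$ is the rate at which versions are generated and $\psi$ is the digamma function. The elementary bound that treats every transmission as useful falls short of (1) by $\lambda_e/\lambda+o(1)$. We close this gap by showing that no choice of fixed rates can avoid redundant transmissions. Theorem 4 gives a weaker error bound for a whole class of age penalties. Table I summarizes the results.

| networks | quantity | possible gain over full connectivity |
|---|---|---|
| reciprocal | age distribution of each node | none |
| hierarchies of reciprocal clusters | age distribution of each node | none, relative to fully connected clusters |
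| arbitrary | average age | $O(1/n)$ |
| arbitrary, with $o(n)$ cluster heads of budget $\lambda$ | average age | $o(1)$ |
| arbitrary | average nondecreasing Lipschitz penalty | $O(\sqrt{\log n/n})$ |

*Table I. Summary of the results. The asymptotic entries are for fixed $\lambda_e,\lambda_s,\lambda$.*

We use several earlier ideas. The connection between age and first passage percolation is due to [7]. The birth chain of the complete graph is classical; see [10], [11]. Lemma 5 is a time-reversal inequality of the type known as an integral fluctuation relation [12], and its reversed chain is a directed relative of the compulsive gambler process of [11]. Theorem 4 uses a standard mean-field bound based on positive correlations; see [13]. Protocols whose rates react to the ages can achieve $O(1)$ age [14] and are outside our model.

The paper is organized as follows. Section II gives the model. Sections III, IV and V treat reciprocal, clustered and arbitrary networks, respectively. Section VI evaluates the bounds and gives two examples, and Section VII concludes.

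## II. System Model and the Age Metric

A network has $n\ge2$ users and $m\ge0$ dedicated cluster heads, which together are its nodes. Cluster heads relay updates, but their ages are not counted. We take $m=0$ unless stated otherwise.

The source generates versions at rate $\lambda_e$. It updates node $j$ at rate $\mu_j$, where $\sum_j\mu_j=\lambda_s>0$. Node $i$ sends its stored version to node $j$ at rate $\lambda_{ij}$, with $\lambda_{ii}=0$, and $j$ keeps the newer of the two versions. All of these are independent Poisson processes. The network has *budget* $\lambda>0$ if

$$
\sum_j\lambda_{ij}\le\lambda\quad\text{for every node } i. \tag{2}
$$

We assume that every user is reachable from the source, since otherwise its age is infinite.

A network is *reciprocal* if $\lambda_{ij}=\lambda_{ji}$ and $\mu_j=\lambda_s/n$ for all $i,j$. This includes every regular undirected graph with equally split rates, but neither regularity nor connectivity is required. The *fully connected* network is the reciprocal network with $\lambda_{ij}=\lambda/(n-1)$ for $i\ne j$. We mark its quantities with a star.

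The version age $X_j(t)$ is the number of versions by which node $j$ lags the source, with $X_j(0)=0$. We write $X_j$ for its limit in distribution, and $X_{(\ell)}$ for the limit in distribution of the $\ell$th smallest age. We let $\Delta_j=\mathbb E[X_j]$, and we let $\bar\Delta$ be the average of $\Delta_j$ over the users.

For random vectors, $Y\succeq Y'$ means that $\mathbb E f(Y)\ge\mathbb E f(Y')$ for every bounded measurable coordinatewise nondecreasing $f$. By Strassen's theorem [15], this holds if and only if there is a coupling with $Y\ge Y'$ in every coordinate.

For a set of nodes $S$, define

$$
b_j(S)=\mu_j+\sum_{i\in S}\lambda_{ij},\qquad c(S)=\sum_{j\notin S}b_j(S). \tag{3}
$$

The *spreading process* starts at $\emptyset$ and, in state $S$, adds each $j\notin S$ at rate $b_j(S)$. Let $S_k$ be its state of size $k$, let $\tau_k$ be the time spent in $S_k$, and let $T_j$ be the time at which $j$ is added. Given the sequence of states, the $\tau_k$ are independent exponentials with rates $c(S_k)$.

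By memorylessness, we can also obtain the $T_j$ as follows. Give each directed link an independent exponential length with the rate of that link. Then $T_j$ is the shortest distance from the source to $j$.

The next lemma is a form of the representation in [7].

**Lemma 1.** *$X_j$ is distributed as a Poisson variable with random mean $\lambda_eT_j$. Likewise, $X_{(\ell)}$ is distributed as a Poisson variable with random mean $\lambda_e(\tau_0+\dots+\tau_{\ell-1})$.*

**Proof:** Fix $t$ and an integer $x\ge0$. If there have been at most $x$ version changes, all ages are at most $x$. Otherwise, consider the $(x+1)$th most recent change. A node has age at most $x$ exactly when it holds the version created by this change or a later one. From the time of the change, the set of such nodes evolves as the spreading process, independently of the version changes. Therefore

$$
\mathbb P(X_j(t)>x)=\mathbb P\big(\Gamma_{x+1}<\min\{T_j,t\}\big),
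$$

where $\Gamma_{x+1}$ is the $(x+1)$th point of an independent Poisson process of rate $\lambda_e$. The same holds for the $\ell$th smallest age, with $T_j$ replaced by $\tau_0+\dots+\tau_{\ell-1}$. Letting $t\to\infty$ gives the result. $\blacksquare$

At least $n-k$ users lie outside $S_k$. Hence

$$
\bar\Delta\ge\frac{\lambda_e}{n}\sum_{k=0}^{n-1}(n-k)\,\mathbb E[\tau_k], \tag{4}
$$

with equality when $m=0$.

In the fully connected network, the $\tau_k^*$ are independent exponentials with rates

$$
c_k^*=(n-k)\Big(\frac{\lambda_s}{n}+\frac{k\lambda}{n-1}\Big). \tag{5}
$$

With $s=\lambda_s/\lambda$ and $\sigma=s(n-1)/n$, its average version age is therefore

$$
\Delta^*(n,\lambda_s,\lambda)=\frac{\lambda_e}{\lambda}\,\frac{n-1}{n}\sum_{k=0}^{n-1}\frac1{k+\sigma}. \tag{6}
$$

For fixed $s$, the sum equals $\psi(n+\sigma)-\psi(\sigma)=\log n-\psi(s)+O(1/n)$. Thus $\Delta^*$ has the expansion (1).

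## III. Version Age in Reciprocal Networks

In this section, we prove our main result.

**Theorem 1.** *For every reciprocal network with $n\ge2$ users and budget $\lambda$, the following hold.*

*(a) $(\tau_0,\dots,\tau_{n-1})\succeq(\tau_0^*,\dots,\tau_{n-1}^*)$.*

*(b) $X_j\succeq X_j^*$ for every node $j$, and $X_{(\ell)}\succeq X_{(\ell)}^*$ for every $\ell$.*

*(c) $\bar\Delta\ge\Delta^*(n,\lambda_s,\lambda)$, with equality only for the fully connected network.*

The rate $c(S_k)$ can exceed $c_k^*$, so we cannot compare the two processes state by state. Instead, we use a selection effect. A node with large $b_j(S)$ is more likely to be added next. By reciprocity, that node also directs more of its rate back into $S$, where it is wasted. We first show that a bias of this kind is strong enough to give multivariate stochastic order.

### A. Mixtures of Exponential Vectors

**Lemma 2.** *Let $r_1,\dots,r_d>0$, and let $\alpha_1,\dots,\alpha_d\ge0$ satisfy $\sum_i\alpha_i\le1$. Put*

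$$
\rho_i(z)=r_i\big(1-\alpha_i(z-1)\big).
$$

*Let $Z>0$ take finitely many values, with $\mathbb E[1/Z]\le1$ and $\rho_i(Z)>0$ for all $i$. Given $Z$, let $Y_1,\dots,Y_d$ be independent exponentials with rates $\rho_i(Z)$. Then $Y\succeq Y'$, where the $Y_i'$ are independent exponentials with rates $r_i$.*

**Proof:** We show that $\mathbb Ef(Y)\le\mathbb Ef(Y')$ for every bounded nonincreasing $f$. Both vectors have densities. By mollifying, we may therefore assume that $f$ is smooth with bounded derivatives. Define

$$
F(\rho)=\int_{[0,\infty)^d}f(t)\prod_i\rho_ie^{-\rho_it_i}\,dt .
$$

Integrating by parts in $t_i$ and then differentiating in $\rho_i$ gives

$$
\partial_iF(\rho)=\Big(\prod_{j\ne i}\rho_j\Big)\int_{[0,\infty)^d}t_i\big(-\partial_if(t)\big)\,e^{-\rho\cdot t}\,dt. \tag{7}
$$

The integral in (7) is nonnegative, and it is nonincreasing in every coordinate of $\rho$.

Let $g(z)=F(\rho(z))$, so that $-g'(z)=\sum_ir_i\alpha_i\,\partial_iF(\rho(z))$. Put

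$$
\kappa_i=r_i\alpha_i\,\partial_iF(r)\ge0,\qquad \kappa=\sum_i\kappa_i,\qquad \pi_i(y)=\prod_{j\ne i}\big(1-\alpha_j(y-1)\big).
$$

We have $\rho(y)\ge r$ for $y\le1$ and $\rho(y)\le r$ for $y\ge1$. As long as all the rates are positive, (7) thus gives

$$
-g'(y)\le\sum_i\kappa_i\pi_i(y)\ \ \text{for } y\le1,\qquad -g'(y)\ge\sum_i\kappa_i\pi_i(y)\ \ \text{for } y\ge1. \tag{8}
$$

We claim that every value $z$ of $Z$ satisfies

$$
g(z)\le g(1)+\kappa\Big(\frac1z-1\Big). \tag{9}
$$

First let $z\le1$. For $0<y\le1$ we have $\pi_i(y)\le e^{1-y}\le y^{-2}$. Integrating the first inequality of (8) over $[z,1]$ gives (9).

Next let $z=1+\delta$ with $\delta>0$. Since $\rho_j(z)>0$, we have $\alpha_j\delta<1$ for every $j$. Bernoulli's inequality then gives $1-\alpha_jv\ge(1-v/\delta)^{\alpha_j\delta}$ for $0\le v<\delta$. As $\sum_j\alpha_j\le1$, it follows that $\pi_i(1+v)\ge(1-v/\delta)^\delta$. The second inequality of (8) now yields

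$$
g(1)-g(z)\ge\kappa\int_0^\delta\Big(1-\frac v\delta\Big)^{\delta}dv=\frac{\kappa\delta}{1+\delta}=\kappa\Big(1-\frac1z\Big).
$$

This proves (9). Taking expectations, we obtain $\mathbb Ef(Y)=\mathbb Eg(Z)\le g(1)=\mathbb Ef(Y')$. $\blacksquare$

### B. Spreading From an Arbitrary Set

Write $\mu=\lambda_s/n$ and $D=\lambda+\mu$. In a reciprocal network with budget $\lambda$, the total gossip rate into each node is also at most $\lambda$. Hence $\mu\le b_j(S)\le D$. Define $R_1^{(1)}(x)=D$ and, for $u\ge2$,

$$
R_\ell^{(u)}(x)=\ell\,\frac{(u-\ell)D+(\ell-1)x}{u-1},\qquad \ell=1,\dots,u. \tag{10}
$$

These functions are nondecreasing in $x$.

**Lemma 3.** *In a reciprocal network with budget $\lambda$, start the spreading process from a set $S$ that omits $u\ge1$ nodes, and let $x=c(S)/u$. Then the vector of its $u$ successive waiting times dominates, in the order $\succeq$, a vector of independent exponentials with rates $R_u^{(u)}(x),\dots,R_1^{(u)}(x)$.*

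**Proof:** We use induction on $u$. The case $u=1$ follows from $c(S)\le D$.

For $u\ge2$, the first waiting time is exponential with rate $ux=R_u^{(u)}(x)$. It is independent of the identity of the added node and of all later waiting times. It is therefore enough to compare the last $u-1$ waiting times. For $u=2$, the last rate is at most $D=R_1^{(2)}(x)$, as required.

Let $u\ge3$ and write $b_j=b_j(S)$. Node $j\notin S$ is added next with probability $b_j/(ux)$. By reciprocity, its rate into $S$ is $b_j-\mu$. Its rate to the remaining nodes is thus at most $\lambda-(b_j-\mu)=D-b_j$, and

$$
c(S\cup\{j\})\le ux+D-2b_j. \tag{11}
$$

Put $x'(b)=(ux+D-2b)/(u-1)$. By (11), $x'(b_j)\ge c(S\cup\{j\})/(u-1)>0$. Given that $j$ is added, the induction hypothesis and monotonicity in $x$ show that the last $u-1$ waiting times dominate independent exponentials with the positive rates $R_\ell^{(u-1)}(x'(b_j))$.

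Substituting in (10), we find for $1\le\ell\le u-1$ that

$$
R_\ell^{(u-1)}\big(x'(b)\big)=R_\ell^{(u)}(x)-\frac{2\ell(\ell-1)}{(u-1)(u-2)}\,(b-x). \tag{12}
$$

These rates have the form required in Lemma 2, with

$$
z=\frac bx,\qquad r_\ell=R_\ell^{(u)}(x),\qquad \alpha_\ell=\frac{2(\ell-1)}{(u-1)(u-2)}\cdot\frac{\ell x}{R_\ell^{(u)}(x)}.
$$

Since $x\le D$, we have $R_\ell^{(u)}(x)\ge\ell x$. Hence $\sum_{\ell=1}^{u-1}\alpha_\ell\le1$. Finally, let $Z=b_J/x$, where $J$ is the added node. Then

$$
\mathbb E\Big[\frac1Z\Big]=\sum_{j\notin S}\frac{b_j}{ux}\cdot\frac{x}{b_j}=1.
$$

Lemma 2 shows that the mixture over $J$ dominates independent exponentials with rates $R_\ell^{(u)}(x)$, $\ell\le u-1$. This completes the induction. $\blacksquare$

To treat an individual node, we need a version without the source. Let $d(i,j)\in[0,\infty]$ be the shortest distance from $i$ to $j$ using only the links between nodes.

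**Lemma 4.** *Let the rates $\lambda_{ij}$ be symmetric with budget $\lambda$. For every node $j$, the increasing rearrangement of $(d(j,i))_i$ dominates, in the order $\succeq$, the corresponding vector of the fully connected network.*

**Proof:** Start the process from $\{j\}$, and add an auxiliary source with rate $\varepsilon>0$ to each node. This can only decrease the arrival times. Apply Lemma 3 with $\mu=\varepsilon$, $u=n-1$ and $x\le\varepsilon+\lambda/(n-1)$. Direct substitution gives

$$
R_\ell^{(n-1)}\Big(\varepsilon+\frac{\lambda}{n-1}\Big)=\ell\Big(\varepsilon+\frac{(n-\ell)\lambda}{n-1}\Big).
$$

The ordered distances therefore dominate the partial sums of independent exponentials with these rates, taken in the order $\ell=n-1,\dots,1$. As $\varepsilon\to0$, the partial sums converge in total variation to the ordered distances of the fully connected network. $\blacksquare$

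Equivalently, under these assumptions a rumor started at any node can be coupled with a rumor on the complete graph so that it has reached no more nodes at any time.

### C. Proof of Theorem 1

For (a), apply Lemma 3 with $S=\emptyset$. Then $u=n$, $x=\mu$, and $R_{n-k}^{(n)}(\mu)=c_k^*$.

For (b), the statement about $X_{(\ell)}$ follows from (a) and Lemma 1. For a fixed node $j$, we have $T_j=\min_i\{\xi_i+d(i,j)\}$, where the source link lengths $\xi_i$ are independent exponentials with rate $\mu$. Hence

$$
\mathbb P(T_j>t)=\mathbb E\exp\Big(-\mu\sum_i\big(t-d(i,j)\big)^+\Big). \tag{13}
$$

By symmetry of the rates, $(d(i,j))_i$ has the same law as $(d(j,i))_i$. The function inside the expectation is symmetric and nondecreasing in the distances. Lemma 4 thus gives $T_j\succeq T_j^*$, and Lemma 1 gives $X_j\succeq X_j^*$.

For (c), the inequality follows from (b). If equality holds, then (4) and (a) force each $\tau_k$ to be exponential with rate $c_k^*$. The law of $\tau_k$ is a mixture of exponentials with rates $c(S)$, $|S|=k$. Every such set has positive weight because $\mu>0$. By linear independence of distinct exponential functions, $c(S)=c_{|S|}^*$ for all $S$.

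Singletons now give $\sum_j\lambda_{ij}=\lambda$ for every $i$, which settles $n=2$. For $n\ge3$, pairs give $(n-2)\mu+2\lambda-2\lambda_{ij}=c_2^*$. Hence $\lambda_{ij}=\lambda/(n-1)$. $\blacksquare$

## IV. Version Age in Clustered and Hierarchical Networks

We now return to the architectures of [4]. Suppose that the nodes, including any cluster heads, are partitioned into clusters of size at least two. Each cluster $C$ has a *parent*, which is either the source or a node of another cluster. Following parents from any cluster leads to the source.

The only links entering $C$ from outside come from its parent, which splits a total rate $\eta_C>0$ equally over $C$. The rates inside $C$ are symmetric, and each node spends at most $\lambda_C>0$ on them. Clusters may have different sizes and topologies. This covers the disconnected, bi-directional ring and fully connected clusters of [4], with or without a ring of cluster heads, and with any number of hierarchy levels.

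**Theorem 2.** *Fix the clusters, their parents, and the rates $\eta_C$ and $\lambda_C$. Among all choices of symmetric rates inside the clusters, fully connected clusters stochastically minimize $X_j$ for every node $j$ simultaneously. The minimum mean is*

$$
\Delta_j=\sum_{C}\Delta^*(|C|,\eta_C,\lambda_C),
$$

*where the sum is over the clusters on the route from the source to $j$.*

**Proof:** Every path from the source to $j$ crosses these clusters in order and enters each from its parent. Thus $T_j$ is a sum of one passage time per cluster. These passage times use disjoint links, so they are independent. Each is the arrival time of a fixed node in a reciprocal network with source rate $\eta_C$ and budget $\lambda_C$. By the proof of Theorem 1(b), each is stochastically smallest when $C$ is fully connected. Lemma 1 and (6) complete the proof. $\blacksquare$

## V. Version Age in Arbitrary Networks

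A hierarchy as a whole is not reciprocal, since its links between levels point away from the source. Such links avoid the waste that drives (11), so Theorem 1 does not exclude a gain from orienting links. In this section, we bound this gain for arbitrary rates $\lambda_{ij}$ and $\mu_j$.

### A. Average Version Age

We allow $m\ge0$ cluster heads. Define

$$
\beta(S)=\sum_{j\in S}b_j(S),
$$

which is the rate of redundant transmissions when the spreading process is in state $S$. By (2),

$$
c(S)+\beta(S)\le r_{|S|},\qquad\text{where } r_k=\lambda_s+k\lambda. \tag{14}
$$

Almost surely, $c(S_{k-1})>0$ and $\beta(S_k)>0$ for $1\le k\le n$. The next lemma shows that the redundant rates cannot all be small.

**Lemma 5.** *In every network,*

$$
\mathbb E\left[\prod_{k=1}^{n}\frac{c(S_{k-1})}{\beta(S_k)}\right]\le\binom{n+m}{m}.
$$

**Proof:** The first $n$ nodes added are $j_1,\dots,j_n$ with probability $\prod_kb_{j_k}(S_{k-1})/c(S_{k-1})$. Since $\lambda_{jj}=0$, we have $b_{j_k}(S_{k-1})=b_{j_k}(S_k)$. The expectation therefore equals

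$$
\sum_{j_1,\dots,j_n}\ \prod_{k=1}^n\frac{b_{j_k}(S_k)}{\beta(S_k)}, \tag{15}
$$

where the sum is over sequences of positive probability.

Consider the chain that, in state $S$, deletes $j\in S$ with probability $b_j(S)/\beta(S)$, and stops if $\beta(S)=0$. Each term of (15) is the probability that this chain, started at $S_n$, deletes $j_n,\dots,j_1$ in that order. The terms with a given $S_n$ thus sum to at most one. There are $\binom{n+m}{m}$ choices of $S_n$. $\blacksquare$

**Theorem 3.** *Consider any network with $n\ge2$ users, $m\ge0$ cluster heads and total source rate $\lambda_s$, in which every user and cluster head has budget $\lambda$. Let $s=\lambda_s/\lambda$ and $B=\binom{n+m}{m}$. Then*

$$
\bar\Delta\ge\frac{\lambda_e}{n}\left[\sum_{k=0}^{n-1}\frac{n-k}{r_k}+(n-1)\left(\frac{\lambda_s\,(n-1)!}{B\,r_1r_2\cdots r_n}\right)^{\frac1{n-1}}\right] \tag{16}
$$

*and*

$$
\bar\Delta\ge\Delta^*(n,\lambda_s,\lambda)-\frac{\lambda_e}{\lambda n}\Big[s+2+\log\Big(1+\frac2s\Big)+\log B\Big]. \tag{17}
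$$

**Proof:** Let $y_k=\mathbb E[\beta(S_k)/c(S_k)]$ for $0\le k\le n-1$, so that $y_0=0$. By (14), $\mathbb E[\tau_k]=\mathbb E[1/c(S_k)]\ge(1+y_k)/r_k$. Hence (4) gives

$$
\frac{n\bar\Delta}{\lambda_e}\ge\sum_{k=0}^{n-1}\frac{n-k}{r_k}+\sum_{k=1}^{n-1}\frac{n-k}{r_k}\,y_k. \tag{18}
$$

We have $c(S_0)=\lambda_s$ and $\beta(S_n)\le r_n$. Applying Jensen's inequality twice and then Lemma 5, we obtain

$$
\sum_{k=1}^{n-1}\log y_k\ \ge\ \mathbb E\log\prod_{k=1}^{n-1}\frac{\beta(S_k)}{c(S_k)}\ \ge\ -\log\mathbb E\prod_{k=1}^{n-1}\frac{c(S_k)}{\beta(S_k)}\ \ge\ \log\frac{\lambda_s}{B\,r_n}. \tag{19}
$$

The arithmetic–geometric mean inequality, applied to the last sum in (18), now gives (16).

To prove (17), we compare with the fully connected network of $n$ users. For that network, (14) and (18) are equalities, and

$$
\beta_k^*=k\Big(\frac{\lambda_s}{n}+\frac{(k-1)\lambda}{n-1}\Big),\qquad y_k^*=\frac{\beta_k^*}{c_k^*}.
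$$

The ratios $c_{k-1}^*/\beta_k^*=(n-k+1)/k$ have product one over $1\le k\le n$. Hence $\prod_{k=1}^{n-1}y_k^*=\lambda_s/r_n$. With $z_k=y_k/y_k^*$, (19) reads $\sum_k\log z_k\ge-\log B$.

Subtracting the two instances of (18) gives

$$
\frac{\lambda n}{\lambda_e}(\bar\Delta-\Delta^*)\ge\sum_{k=1}^{n-1}p_kq_k(z_k-1),\qquad p_k=\frac{k}{k+s},\quad q_k=\frac{k-1+\sigma}{k+\sigma}.
$$

Let $\phi(a)=a-1-\log a$. From $az\ge1+\log(az)$ we get $a(z-1)\ge\log z-\phi(a)$. Therefore

$$
\frac{\lambda n}{\lambda_e}(\bar\Delta-\Delta^*)\ge-\log B-\sum_{k=1}^{n-1}\phi(p_kq_k). \tag{20}
$$

We have $\phi(pq)=\phi(p)+\phi(q)+(1-p)(1-q)$, and we bound the three resulting sums. First, $\phi(x/(x+s))$ is decreasing in $x$, so

$$
\sum_k\phi(p_k)\le\int_0^\infty\Big(\log\Big(1+\frac sx\Big)-\frac{s}{x+s}\Big)dx=\Big[x\log\Big(1+\frac sx\Big)\Big]_0^\infty=s.
$$

Second,

$$
\phi(q_k)=\log\frac{k+\sigma}{k-1+\sigma}-\frac1{k+\sigma}\le\log\frac{k+\sigma}{k-1+\sigma}-\log\frac{k+1+\sigma}{k+\sigma}.
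$$

This telescopes to give $\sum_k\phi(q_k)\le\log(1+1/\sigma)\le\log(1+2/s)$. Third, since $s/2\le\sigma\le s$,

$$
\sum_k(1-p_k)(1-q_k)\le\sum_{k\ge1}\frac{s}{(k+\sigma)^2}\le\frac s\sigma\le2.
$$

Inserting these three bounds in (20) proves (17). $\blacksquare$

For $m=0$ we have $B=1$, and (17) together with (6) proves (1). In particular, for fixed rates, no hierarchy of users gains more than $O(1/n)$ over the flat fully connected network, whatever its depth, cluster sizes and rate splits. If $m=o(n)$, then $\log B=o(n)$, so cluster heads with budget $\lambda$ gain at most $o(1)$.

### B. Other Age Penalties

Without reciprocity, an approximate comparison of distributions still holds for a uniformly chosen user.

**Theorem 4.** *Let $m=0$ and fix $s=\lambda_s/\lambda$. For every network with budget $\lambda$, and every $f$ on the nonnegative integers with $0\le f(x+1)-f(x)\le1$,*

$$
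\frac1n\sum_j\mathbb Ef(X_j)\ge\mathbb Ef(X_1^*)-\frac{\lambda_e}{\lambda}\,O\Big(\sqrt{\frac{\log n}{n}}\Big),
$$

*where the implied constant depends only on $s$.*

**Proof:** Rescale time so that $\lambda=1$. Take $n$ large, and put $K=\lceil\sqrt{n/\log n}\,\rceil$ and $\varepsilon=(s+K)/(n-K)$. Condition on $S_1,\dots,S_K$. By (14), the time needed to reach $S_K$ dominates a sum $\Theta$ of independent exponentials with rates $s,s+1,\dots,s+K-1$.

For $j\notin S_K$, let $P_j(t)$ be the probability that $j$ is added within a further time $t$. Let $\bar P$ be the average of these $n-K$ functions. The corresponding events are nonincreasing in the independent link lengths of the process restarted at $S_K$. By Harris's inequality [16], any two such events are nonnegatively correlated. Hence

$$
P_j'\le(1-P_j)\Big(b_j(S_K)+\sum_{i\notin S_K}\lambda_{ij}P_i\Big).
$$

By (2) and (14), the second factor has average at most $\varepsilon+\bar P$ over $j\notin S_K$. Integrating and applying Jensen's inequality gives

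$$
1-\bar P(t)\ge e^{-\Lambda(t)},\qquad \Lambda(t)=\int_0^t\big(\varepsilon+\bar P(v)\big)\,dv.
$$

It follows that $(e^\Lambda)'\le(1+\varepsilon)e^\Lambda-1$, and therefore

$$
1-\bar P(t)\ge\frac{1+\varepsilon}{1+\varepsilon e^{(1+\varepsilon)t}}.
$$

The right side is the tail function of a random variable $L$ with mean $\log(1+1/\varepsilon)$.

Let $J$ be a uniformly chosen user. It lies outside $S_K$ with probability $1-K/n$. Thus $T_J\succeq Y$, where $Y=I(\Theta+L)$, the variable $I$ is Bernoulli with mean $1-K/n$, and $I,\Theta,L$ are independent. The law of $Y$ does not depend on the network, so $T_1^*\succeq Y$ as well. By (6),

$$
\mathbb EY=\Big(1-\frac Kn\Big)\Big(\psi(K+s)-\psi(s)+\log\frac{n+s}{K+s}\Big)=\mathbb ET_1^*+O\Big(\frac1K+\frac{K\log n}{n}\Big).
$$

Let $h(t)$ be the mean of $f$ under the Poisson law with mean $\lambda_et$. Then $0\le h'\le\lambda_e$, so

$$
\mathbb Eh(T_J)\ge\mathbb Eh(Y)\ge\mathbb Eh(T_1^*)-\lambda_e(\mathbb ET_1^*-\mathbb EY).
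$$

Lemma 1 completes the proof. $\blacksquare$

## VI. Numerical Results

First, we take $\lambda_e=\lambda_s=\lambda=1$ and $m=0$. Table II evaluates (6), the lower bound (16), and the elementary bound obtained by keeping only the first sum in (16). For $n=120$, the network size used in [4], no topology or rate allocation improves on the fully connected network by more than $0.2\%$.

| $n$ | elementary bound | lower bound (16) | fully connected (6) |
|---|---|---|---|
| 2 | 1.250 | 1.333 | 1.333 |
| 3 | 1.444 | 1.637 | 1.650 |
| 6 | 1.858 | 2.253 | 2.281 |
| 10 | 2.222 | 2.756 | 2.787 |
| 120 | 4.414 | 5.329 | 5.338 |

*Table II. Bounds on the optimal average version age for $\lambda_e=\lambda_s=\lambda=1$.*

Second, we show that the per-node statement in Theorem 1(b) needs symmetric rates. Keep the same parameters and take $n=3$ with an equally split source. Consider the path with center $1$, where each node splits its rate equally over its neighbors. Then $\lambda_{21}=\lambda_{31}=1$ and $\lambda_{12}=\lambda_{13}=1/2$. The recursion of [2, Theorem 1] for the mean of the minimum age in a set gives

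$$
\Delta_{\{1,2,3\}}=1,\qquad \Delta_{\{1,2\}}=\Delta_{\{1,3\}}=\frac{1+1}{\frac23+1}=\frac65,\qquad \Delta_1=\frac{1+2\cdot\frac65}{\frac13+2}=\frac{51}{35}.
$$

This is smaller than $\Delta^*=33/20$. Thus adding the edge $\{2,3\}$ makes node $1$ staler.

Third, we show that the error term in (17) cannot be removed for all parameters. Take $n=3$, $\lambda_e=\lambda=1$ and $\lambda_s=1/10$. Let the source update only node $1$. Let node $1$ update nodes $2$ and $3$ at rate $1/2$ each, and let these two update each other at rate $1$. The successive values of $c(S_k)$ are $1/10$, $1$ and $3/2$. Hence $\bar\Delta=98/9\approx10.889$, whereas $\Delta^*\approx10.948$.

## VII. Discussion & Conclusion

We studied the smallest version age that Poisson gossip with fixed rates can achieve under a common rate budget. Among reciprocal networks, the fully connected network is optimal in distribution for every node and every network size. The same holds cluster by cluster in hierarchies of reciprocal clusters. Among all directed networks and source allocations, its average version age is optimal within $O(1/n)$ for fixed rates. Clustering and hierarchy can therefore save connections, as in [4], but without additional transmitters they give only a vanishing improvement in average freshness over full connectivity.

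We have not proved exact optimality of the average version age when the source is split equally but the link rates are asymmetric. In that case, Theorem 3 leaves a gap of $O(1/n)$, and neither example in Section VI rules out exact optimality. Another future direction is to find the optimal network when nodes have unequal budgets.
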